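\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\s{{\bm{s}}}
\def\f{{\bm{f}}}
\def\u{{\bm{u}}}
\def\y{{\bm{y}}}
\def\z{{\bm{z}}}
\def\cC{{\mathcal{C}}}
\def\cK{{\mathcal{K}}}
\def\cL{{\mathcal{L}}}
\def\cQ{{\mathcal{Q}}}
\def\cS{{\mathcal{S}}}
\def\cV{{\mathcal{V}}}
\def\cY{{\mathcal{Y}}}
\def\RR{{\mathbb{R}}}
\def\EE{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\one{{\mathbf{1}}}
\def\eps{\varepsilon}
\def\greedy{{\mathrm{greedy}}}
\def\sampling{{\mathrm{sampling}}}
\def\ar{{\mathrm{AR}}}
\def\ham{{\mathrm{Ham}}}
\def\edit{{\mathrm{edit}}}
\def\probe{{\mathrm{probe}}}
\def\Cost{{\mathrm{Cost}}}
\def\poly{{\mathrm{poly}}}
\def\KL{{\mathrm{KL}}}
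\def\out{{\mathrm{out}}}
\def\rmax{\rho^{\mathrm{max}}}
\def\rsum{\rho^{\mathrm{sum}}}
\def\Lhat{\widehat{L}}

\title{On the Cost of Convex Sequence-Level Losses\\ for Autoregressive Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teacher forcing is convex in the logits and cheap to compute, but it ignores both the decoder and the evaluation metric. The sequence-level alternatives examined by Blondel et al.\ (2026) are intractable, nonconvex or noisy. Can a better design avoid all three defects? We answer this question for every bounded metric. We allow a loss to query the model adaptively and at random, and we define its cost through its number of model calls, its noise and the size of the logits it needs. We show that the least cost of a convex calibrated loss is determined, up to polynomial factors and some slack in the accuracy and the number of references, by a guessing game that involves no model. For sampling, one must guess a near-optimal output from the references. For greedy decoding, one must guess \emph{the same} near-optimal output across draws of the references, which is the notion of global stability from learning theory. In particular, model rollouts bring at most a polynomial gain to a convex loss. With one reference per prompt, every convex loss calibrated for Hamming or edit distance has cost exponential in the length $T$, under greedy decoding, sampling and beam search. With $k$ references, the optimal cost for Hamming distance under greedy decoding is $\exp(\Theta(T/k))$, up to a polynomial factor. Under sampling, a number of references independent of $T$ already gives polynomial cost.
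\end{abstract}

\section{Introduction}

The standard supervised objective for autoregressive (AR) language models, \textbf{teacher forcing}, is convex in the logits and is computed exactly from one forward pass. However, neither the decoder nor the evaluation metric appears in it, and it never evaluates the model on prefixes that only the decoder produces. This last point is usually called \textbf{exposure bias} \citep{ranzato2016}.

\citet{blondel2026} asked whether a \textbf{sequence-level} loss can take the decoder into account. Every candidate they examined has a defect. The perceptron and energy-based losses are convex but need intractable oracles. Substituting greedy decoding or sampling for these oracles gives losses that are nonconvex and unbounded below. A stop gradient gives a direction that has high variance and derives from no loss. They concluded, tentatively, in favor of teacher forcing. A list of candidates, however, cannot tell us whether a better design exists.

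Is there a loss that is convex, cheap and of low variance, and whose near-minimizers decode to near-optimal outputs? Our contributions are as follows.
\begin{itemize}
\item We define the \textbf{cost} of a loss in a model that allows arbitrary rollouts and Monte Carlo estimates (Section~\ref{sec:background}). For every metric, we \textbf{characterize} the least cost of a convex calibrated loss by a guessing probability (Section~\ref{sec:char}). Up to polynomial factors, the best losses only teacher-force the model on sequences chosen without looking at it.

\item With one reference per prompt, we prove that \textbf{every} convex loss calibrated for Hamming or edit distance has cost $\exp(\Omega(T))$ (Section~\ref{sec:one}). For these metrics, the difficulty observed by \citet{blondel2026} is unavoidable.

\item We determine how many references per prompt remove the barrier (Sections~\ref{sec:sampling} and~\ref{sec:greedy}, and Table~\ref{tab:main}). Greedy decoding and sampling turn out to be \textbf{exponentially separated}.
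\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
& \multicolumn{2}{c}{References needed for polynomial cost} & Greedy cost with $k$ references\\
Metric & Sampling & Greedy & (up to a polynomial factor)\\
\midrule
Hamming & $\Theta(1/\eps^2)$ & $\Theta(T/\log T)$ & $\exp(\Theta(T/k))$\\
Worst case & $\Theta(T/\eps^2)$ & $\Theta(T^2/\log T)$ & $\exp(\Theta(\min\{T,T^2/k\}))$\\
\bottomrule
\end{tabular}
\caption{Convex losses calibrated to accuracy $\eps$, for a fixed vocabulary. The constants in the last two columns depend on $\eps$.}
\label{tab:main}
\end{table}

\paragraph{Notation.}
The vocabulary is $\cV=\{1,\dots,V\}$, with $V\ge2$, and outputs lie in $\cY=\cV^T$. The set of prefixes of length less than $T$ is $\cS$, and it includes the empty prefix $\emptyset$. We write $\oplus$ for concatenation, $\z\succeq\s$ when $\z$ extends or equals $\s$, and $[x]_+=\max\{x,0\}$. Logarithms are natural, and $\poly(\cdot)$ stands for a universal polynomial. All statements are conditional on a prompt, which we omit. Like \citet{blondel2026}, we work in function space: the parameter is the table of logits $q\in\RR^{\cS\times\cV}$.

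\section{Background}
\label{sec:background}

We first describe what is asked of a trained model, and then what a loss is allowed to do.

\subsection{Decoders and metrics}

\paragraph{Decoders.}
A \textbf{local decoder} extends a prefix $\s$ by a token whose distribution is a fixed function of the vector $q(\s,\cdot)$. We write $p_q(\z)$ for the probability that it outputs $\z$, and $p_q(\s)$ for the probability that it reaches $\s$. \textbf{Greedy decoding} takes the argmax, with ties going to the smallest token. \textbf{Sampling} draws from the softmax. Temperature, top-$k$ and nucleus sampling are also local.

Beam search of width $b$ is not local. At each length it keeps the $b$ extensions with the largest cumulative score (raw or log-softmax), and it returns the best final sequence. We break its ties lexicographically.

\paragraph{Metrics.}
A \textbf{metric} is any function $D\colon\cY\times\cY\to[0,1]$, where $D(\z,\y)$ is the error of output $\z$ against reference $\y$. When references follow a distribution $P$, we set
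\[
D_P(\z)=\EE_{Y\sim P}[D(\z,Y)],\qquad \Delta_P(\z)=D_P(\z)-\min_{\z'\in\cY}D_P(\z').
\]
We call $\Delta_P(\z)$ the \textbf{regret} of $\z$, and we say that $\z$ is \textbf{$\eps$-good} if $\Delta_P(\z)\le\eps$.

Our main examples are the Hamming and edit distances divided by $T$, which satisfy $D^\edit\le D^\ham$. As a worst case we use $D^\probe(\z,\y)=\one[z_{i(\y)}\ne a(\y)]$, where $\y\mapsto(i(\y),a(\y))$ is a fixed map onto $\{1,\dots,T\}\times\{1,2\}$. For this metric, each reference checks a single position.

\subsection{Loss functions and their cost}

\paragraph{Losses as algorithms.}
A \textbf{loss with $k$ references} is a randomized algorithm that receives $k$ independent draws from $P$, makes calls to the model, and returns a number $\Lhat_q$. A call at $\s\in\cS$ returns $q(\s,\cdot)$. Calls may be chosen adaptively. As in a causal Transformer, the first call is at $\emptyset$ and any other prefix is called only after its parent. This convention changes the number of calls by a factor of at most $T$.

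The \textbf{risk} is $\cL_P(q)=\EE[\Lhat_q]$. We say that the loss is \textbf{convex} if $\cL_P$ is convex on $\RR^{\cS\times\cV}$ for every $P$.

\begin{definition}[Calibration and cost]
\label{def:cost}
Fix a metric and a decoder. A loss is \textbf{$\eps$-calibrated with cost $W\ge1$} if there is a radius $B\in(0,W]$ such that the following hold for every $P$.
\begin{enumerate}
\item \emph{Calls.} The loss makes at most $W$ calls.
\item \emph{Noise.} For all $q$, we have $\EE[\Lhat_q^2]^{1/2}\le W(1+\|q\|_\infty)^2$.
\item \emph{Calibration.} Let $\cQ_B=\{q:\|q\|_\infty\le B\}$. Every $q\in\cQ_B$ with $\cL_P(q)\le\min_{\cQ_B}\cL_P+1$ satisfies $\EE_{Z\sim p_q}[\Delta_P(Z)]\le\eps$.
\end{enumerate}
We write $\Cost^\greedy_k(\eps)$ and $\Cost^\sampling_k(\eps)$ for the infimum of $W$ over convex losses with $k$ references.
\end{definition}

The tolerance $1$ is a normalization. A loss that must be minimized to within $\delta$ is divided by $\delta$, which multiplies its noise by $1/\delta$. Exponential cost therefore means exponentially many calls, exponentially large logits, or an exponentially large ratio of noise to tolerance.

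\paragraph{What the definition covers.}
Teacher forcing,
\[
L^\ar_q(\y)=\sum_{t=1}^T\Big(\log\sum_{a\in\cV}e^{q(\y_{<t},a)}-q(\y_{<t},y_t)\Big),
\]
is convex and makes $T$ calls. The perceptron and energy-based losses are convex and can be computed with $|\cS|$ calls. The greedy and sampling losses of \citet{blondel2026} make at most $2T$ calls and are not convex. Losses estimated by beam search, importance sampling or a finite Markov chain also fit the definition.

A loss given only through stochastic gradients is covered too. Let $\widehat g(q)$ be an unbiased subgradient estimate supported on the called prefixes. For $\tau$ uniform on $[0,1]$, the number $\langle\widehat g(\tau q),q\rangle$ is an unbiased estimate of $\cL_P(q)-\cL_P(0)$.

\paragraph{Related work.}
The idea of measuring calibration together with noise and scale is due to \citet{osokin2017}. They assume exact inference, and in that setting Hamming distance is an easy case. \citet{ramaswamy2016} bound the dimension of convex calibrated losses, which is no obstacle here because $q$ has exponentially many entries. \citet{trauger2025} fix the loss to be the cross-entropy and study which decoders are consistent. \citet{laha2025} prove inconsistency for families of convex surrogates in sequential decision problems. \citet{beygelzimer2009} and \citet{zhuo2020} obtain consistency under greedy or beam search, by bottom-up or fixed-point training rather than with one convex risk. \citet{rohatgi2025} and \citet{jiang2026} prove lower bounds for a different goal, distribution matching under misspecification. We are not aware of an earlier lower bound that covers all convex losses with adaptive access to the model.

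\section{A characterization of convex decoding-aware losses}
\label{sec:char}

We now show that the design of a convex loss reduces to a problem in which no model appears.

\subsection{Guessing from the references}

A \textbf{guesser} is a randomized map from $k$ references to an output in $\cY$. Let $\nu_P$ be the law of its output when the references are drawn from $P$. We define two guessing probabilities:
\[
\rsum_k(\eps)=\max_{\text{guesser}}\ \inf_P\sum_{\z:\,\Delta_P(\z)\le\eps}\nu_P(\z),
\qquad
\rmax_k(\eps)=\max_{\text{guesser}}\ \inf_P\ \max_{\z:\,\Delta_P(\z)\le\eps}\nu_P(\z).
\]
The outer maxima are attained, by compactness and upper semicontinuity. Guessing uniformly shows that $\rsum_k(\eps)\ge\rmax_k(\eps)\ge V^{-T}$ for all $k\ge0$.

The first quantity asks for some good output. The second asks for one particular good output, which may depend on $P$ but not on the references that were drawn. It is the \textbf{global stability} of the task, in the sense of \citet{bun2020} and \citet{chase2023}.

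\begin{theorem}[Characterization]
\label{thm:char}
Let $D$ be any metric, $k\ge0$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(i)] With $\rho=\rmax_k(\eps)$,
\[
\Cost^\greedy_k(\eps)\ge(2^{16}V\rho)^{-1/13},
\qquad
\Cost^\greedy_{2k+1}(2\eps)\le\poly(T,V,1/\eps,1/\rho).
\]
\item[(ii)] With $\rho=\rsum_k(\eps)$ and $\ell=\lceil(2/\eps)\log(1/(\eps\rho))\rceil$,
\[
\Cost^\sampling_k(\eps/2)\ge(2^{17}V\rho)^{-1/13},
\qquad
\Cost^\sampling_{k+\ell}(4\eps)\le\poly(T,V,1/\eps)\,(\eps\rho)^{-2/\eps}.
\]
\end{enumerate}
The lower bound in (ii) holds for every local decoder. The lower bound in (i) holds for beam search of width $b$, with $bTV$ in place of $V$.
\end{theorem}

The next two subsections establish the two directions.

\subsection{From losses to guessers}

\paragraph{Rollouts and convexity.}
A good model knows more about $P$ than a few references do. A loss that runs the decoder can use this knowledge to find the prefixes that matter. Convexity prevents it from profiting. If a convex function is flat along a long segment through $q=0$, it cannot grow much in that direction at any point of moderate norm. Hence the logits that the loss rarely reads at $q=0$ have little effect on the risk near its minimizer. At $q=0$, rollouts carry no information about $P$.

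This suggests a guesser. Run the loss on the model $q=0$. Pick one of the called prefixes uniformly, append a uniform token, and complete the sequence by decoding with $q=0$.

\begin{proposition}[A convex loss yields a guesser]
\label{prop:exposure}
Suppose that a convex loss is $\eps$-calibrated with cost $W$ for a local decoder. Let $\nu_P$ be the output law of the guesser above. For every $P$, there is a model $q'$ such that
\[
\EE_{Z\sim p_{q'}}[\Delta_P(Z)]\le\eps
\qquad\text{and}\qquad
p_{q'}(\z)\le2^{16}VW^{13}\,\nu_P(\z)\quad\text{for all }\z\in\cY.
\]
\end{proposition}
The proof, and its extension to beam search, are in Appendix~\ref{proof:exposure}.

Both lower bounds of Theorem~\ref{thm:char} follow. Under greedy decoding, $p_{q'}$ is a point mass on an $\eps$-good output. Under any local decoder, calibration to accuracy $\eps/2$ and Markov's inequality show that $p_{q'}$ gives mass at least $1/2$ to $\eps$-good outputs.

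\subsection{From guessers to losses}

A guesser may be wrong most of the time. The loss must therefore single out its good outputs while remaining convex.

\paragraph{Loss for greedy decoding.}
We read logits as flows in the prefix tree. Write $q(\s\oplus a)=q(\s,a)$ for the flow entering $\s\oplus a$, set $q(\emptyset)=0$, and let $\out_q(\s)=\sum_a[q(\s,a)]_+$. Let $Z$ and $Z'$ be two independent runs of an optimal guesser, and let $Y$ be one more reference. With $\rho=\rmax_k(\eps)$ and $\lambda=\eps\rho$, we define
\begin{equation}
\label{eq:greedy_loss}
\begin{aligned}
\Lhat_q={}&\sum_{t=0}^{T-1}c_t\big[\out_q(Z_{\le t})-q(Z_{\le t})-1\big]_+
+[-q(Z)]_+ +D(Z,Y)\,q(Z)\\
&+\tfrac12\big(q(Z)-T-2\big)\big(q(Z')-T-2\big),
\end{aligned}
\end{equation}
where $c_0=\lambda$ and $c_t=2$ for $t\ge1$.

The last term asks for a prescribed amount of flow to reach the guessed outputs. Flow is bought at the root at price $\lambda$, so it goes to the output minimizing $D_P(\z)+\lambda/\nu_P(\z)$. This output is both good and frequently guessed. In addition, each prefix receives one free unit of flow. This gives every greedy decision a margin, however often the flow has split above it.

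\begin{proposition}[Convex loss for greedy decoding]
\label{prop:greedy_loss}
The loss \eqref{eq:greedy_loss}, multiplied by $2V/\lambda$, is convex. It is $2\eps$-calibrated for greedy decoding with cost $\poly(T,V,1/\lambda)$.
\end{proposition}
We prove this in Appendix~\ref{proof:greedy_loss}. The construction uses the linear programming view of dynamic programming \citep{manne1960} and the change of variables of \citet{charnes1962} for minimizing a ratio.

\paragraph{Loss for sampling.}
Let $Z$ be one run of a guesser attaining $\rho=\rsum_k(\eps)$, and let $Y_1,\dots,Y_\ell$ be further references, with $\ell$ as in Theorem~\ref{thm:char}. We use a reward-weighted likelihood, in the spirit of \citet{norouzi2016}:
\begin{equation}
\label{eq:sampling_loss}
\Lhat_q=\frac1{\eps^2}\,L^\ar_q(Z)\prod_{j=1}^\ell\big(2-D(Z,Y_j)\big).
\end{equation}

\begin{proposition}[Convex loss for sampling]
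\label{prop:sampling_loss}
The loss \eqref{eq:sampling_loss} is convex. It is $4\eps$-calibrated for sampling with cost $\poly(T,V,1/\eps)\,(\eps\rho)^{-2/\eps}$.
\end{proposition}
We prove this in Appendix~\ref{proof:sampling_loss}, which completes the proof of Theorem~\ref{thm:char}.

\paragraph{Removing rollouts.}
Neither loss runs the decoder. Chaining the two directions of Theorem~\ref{thm:char} thus has a striking consequence. Any convex loss of cost $W$ for greedy decoding, whatever rollouts it uses, can be replaced by a loss of the form \eqref{eq:greedy_loss}. The new loss makes two teacher-forced passes and has cost $\poly(W,T,V,1/\eps)$, with $2k+1$ references and accuracy $2\eps$. For sampling, weighted teacher forcing plays the same role. Within the class of convex losses, the choice that matters is \emph{which sequences} to teacher-force.

\section{The role of the number of references}
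\label{sec:references}

We now estimate the two guessing probabilities and deduce the cost for concrete metrics.

\subsection{One reference}
\label{sec:one}

Supervised datasets usually contain one response per prompt. In that case the barrier applies to all the decoders that we have defined.

\begin{theorem}[Exponential cost with one reference]
\label{thm:one}
There are universal constants $\eps_0,c>0$ with the following property. Let $D^\edit\le D\le D^\ham$. Every convex loss with one reference that is $\eps_0$-calibrated for some local decoder has cost at least $c\,V^{-1/13}e^{cT}$. For beam search of width $b$, the cost is at least $c\,(bTV)^{-1/13}e^{cT}$.
\end{theorem}
The proof is in Appendix~\ref{proof:one}.

The hard distributions are simple: one hidden answer, with each token corrupted independently with a small probability. A good output must remove part of this noise, and one reference does not reveal where the noise is.

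\subsection{Sampling with several references}
\label{sec:sampling}

\begin{theorem}[Threshold for sampling]
\label{thm:sampling}
Let $\eps\in(0,1/16]$.
\begin{enumerate}
\item[(i)] We have $\Cost^\sampling_k(\eps)\le\poly(T,V,1/\eps)$ for $D^\ham$ if $k\ge16/\eps^2$, and for every metric if $k\ge16\,T\log V/\eps^2$.
\item[(ii)] We have $\Cost^\sampling_k(\eps)\ge(2^{17}V)^{-1/13}e^{T/416}$ for $D^\ham$ if $k\le1/(2048\,\eps^2)$, and for $D^\probe$ if $k\le T/(2048\,\eps^2)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{proof:sampling}. The upper bounds come from plain teacher forcing on the output that best fits the $k$ references.

\subsection{Greedy decoding with several references}
\label{sec:greedy}

Under greedy decoding, this recipe is not enough. The best fit to the references is usually good, but it can be a different sequence on every draw. No single path is then visited often enough for the loss to control it.

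\begin{theorem}[Trade-off for greedy decoding]
\label{thm:greedy}
Fix $V$ and $\eps\in(0,1/60]$. There are constants $c,C>0$ such that the following hold for all $T\ge2$ and $k\ge1$.
\begin{enumerate}
\item[(i)] For $D^\ham$,
\[
c\,e^{cT/k}\le\Cost^\greedy_k(\eps)\le T^Ce^{CT/k}.
\]
The lower bound holds for every metric with $D^\edit\le D\le D^\ham$.
\item[(ii)] For every metric, $\Cost^\greedy_k(\eps)\le T^Ce^{C\min\{T,\,T^2/k\}}$. For $D^\probe$, we also have $\Cost^\greedy_k(\eps)\ge c\,e^{c\min\{T,\,T^2/k\}}$.
\end{enumerate}
\end{theorem}
The lower bounds are proved in Appendix~\ref{proof:greedy_lower} and the upper bounds in Appendix~\ref{proof:greedy_upper}.

For the lower bounds, we let $P$ depend on a Gaussian vector that the references reveal only up to noise of order $1/\sqrt k$. A stable good output would give $\Omega(T)$ random bits on which the vector and its noisy copy agree. Hypercontractivity limits the probability of this event. For the upper bounds, the guesser maximizes its fit to the references plus a Gumbel perturbation drawn from a fixed finite list.

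\paragraph{Related work.}
The use of hypercontractivity to limit common randomness is due to \citet{bogdanov2011}. Our guesser follows \citet{bun2023}, who combine the exponential mechanism with correlated sampling. We couple through Gumbel noise, as in the Poisson matching lemma \citep{li2021}, and we remove the shared randomness by the argument of \citet{newman1991}. Sample sizes linear or quadratic in the dimension are known for related replicable estimation problems \citep{bun2023,dixon2023,hopkins2024}. Here we need the exponent of the stability probability for every $k$, without shared randomness.

\subsection{Perspectives}

\subsubsection*{Greedy decoding versus sampling}

\citet{blondel2026} showed that their sampling loss is the average of their greedy loss over Gumbel perturbations. The two design problems are nevertheless far apart. For Hamming distance, fixed $V$, fixed $\eps\le1/60$ and $k=\lceil16/\eps^2\rceil$, the cost is polynomial for sampling and $\exp(\Omega(T))$ for greedy decoding. A sampler can spread its mass over many paths, each of which the loss rarely sees. A greedy decoder commits to one.

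\subsubsection*{What nonconvexity buys}

Without convexity, one reference gives polynomial cost for every metric, under greedy decoding and under sampling. It suffices to decode $Z\sim p_q$ and return $2D(Z,Y)/\eps$, with $B=\log(2TV/\eps)$. Indeed, logits equal to $B$ along an optimal output and to $0$ elsewhere have regret at most $\eps/2$. This is minimum risk training \citep{shen2016}. By Theorem~\ref{thm:one}, it has no cheap calibrated convex substitute for Hamming or edit distance.

\subsection{Limitations}

\subsubsection*{Scope of the lower bounds}

Our results concern function space. A restricted architecture can tie rarely read logits to frequently read ones, and so supply a guarantee that the loss does not. Update rules that descend no fixed convex risk are also outside our scope. Examples are DAgger \citep{ross2011} and the moment matching direction of \citet{blondel2026}. We have not optimized the constants, and those in the exponents are small.

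\subsubsection*{Scope of the upper bounds}

The cost does not count computation outside the model, and our guessers may take exponential time. The loss \eqref{eq:greedy_loss} has a convex risk, but a single draw of its last term is not convex. For edit distance under greedy decoding, we only locate the exponent between $T/k$ and $\min\{T,T^2/k\}$.

\section{Conclusion}

We characterized the tasks that admit a cheap, convex and calibrated sequence-level loss. Under sampling, a good output must be guessable from the references. Under greedy decoding, it must be guessable reproducibly. Running the decoder inside the loss does not relax either condition.

With one reference per prompt, both conditions fail exponentially for Hamming and edit distance. This turns the difficulty observed by \citet{blondel2026} into a theorem about all convex losses. A guarantee in function space then requires either giving up convexity or collecting more references per prompt, and Table~\ref{tab:main} says how many are needed.

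\newpage
\appendix
\section*{Appendix}
\section{Proofs}

\subsection{A convex loss yields a guesser (Proof of Proposition~\ref{prop:exposure})}
\label{proof:exposure}

Fix $P$. The risk is finite and convex, hence continuous, so it has a minimizer $q^\star$ on $\cQ_B$. Set
\[
\tau=\frac1{16W^3},\qquad \theta=\frac1{2^{16}W^{12}},\qquad q_1=(1-\tau)q^\star.
\]
Let $\cC\subseteq\cS$ be the random set of prefixes that the loss calls when the model is $q=0$. Let $\chi(\s)=\PP[\s\in\cC]$. Thus $\chi(\emptyset)=1$, and $\chi(\z)=0$ for every full sequence $\z$.

\paragraph{Erasing rarely read logits.}
Let $U\subseteq\cS$ satisfy $\PP[\cC\text{ meets }U]\le\theta$. Let $q'$ be equal to $0$ on $U\times\cV$ and to $q_1$ elsewhere. We claim that
\begin{equation}
\label{eq:erase}
\EE_{Z\sim p_{q'}}[\Delta_P(Z)]\le\eps.
\end{equation}
Put $h=q'-q_1$. It vanishes outside $U\times\cV$, and $\|h\|_\infty\le W$. Since $q'=(1-\tau)q^\star+\tau(h/\tau)$, convexity gives
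\[
\cL_P(q')-\cL_P(q^\star)\le\tau\big(\cL_P(0)-\cL_P(q^\star)\big)+\tau\big(\cL_P(h/\tau)-\cL_P(0)\big).
\]
The noise bound gives $|\cL_P|\le4W^3$ on $\cQ_B$, so the first term is at most $1/2$.

For the second term, run the loss on $0$ and on $h/\tau$ with the same references and the same internal randomness. The two runs are identical unless $\cC$ meets $U$. By Cauchy--Schwarz and the noise bound,
\[
\tau\,\big|\cL_P(h/\tau)-\cL_P(0)\big|
\le\tau\cdot2W(1+W/\tau)^2\sqrt\theta
\le\frac{8W^3}{\tau}\sqrt\theta=\frac12.
\]
Hence $q'\in\cQ_B$ has risk within $1$ of the minimum, and calibration gives \eqref{eq:erase}. This step is valid for any decoder.

\paragraph{Choice of the erased set.}
Call a prefix $\s$ of length at most $T$ \emph{unexposed} if $\chi(\s)<\theta\,p_{q_1}(\s)$. The empty prefix is not unexposed. Every full sequence with $p_{q_1}(\z)>0$ is unexposed. Let $F$ be the set of unexposed prefixes that have no unexposed proper prefix, and let
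\[
U=\{\s\in\cS:\s\succeq\f\text{ for some }\f\in F\}.
\]
No element of $F$ extends another, so $\sum_{\f\in F}p_{q_1}(\f)\le1$. Since $\cC$ is closed under taking prefixes,
\[
\PP[\cC\text{ meets }U]\le\sum_{\f\in F}\chi(\f)\le\theta.
\]
Therefore \eqref{eq:erase} holds for this $U$.

\paragraph{Comparison with the guesser.}
Let $p_{q'}(\z)>0$. Then $\z$ extends or equals some $\f\in F$. Otherwise $q'$ and $q_1$ would agree along $\z$, so that $p_{q_1}(\z)>0$ and $\z$ would be unexposed, a contradiction.

Write $\f=\s\oplus a$, and let $p_0(\z|\f)$ be the probability that decoding with $q=0$ completes $\f$ into $\z$. The model $q'$ agrees with $q_1$ on the proper prefixes of $\f$, and it vanishes from $\f$ on. Since $\s$ is not unexposed,
\[
p_{q'}(\z)=p_{q_1}(\f)\,p_0(\z|\f)\le p_{q_1}(\s)\,p_0(\z|\f)\le\frac{\chi(\s)}{\theta}\,p_0(\z|\f).
\]
The guesser picks $\s$ with probability at least $\chi(\s)/W$, so $\nu_P(\z)\ge\chi(\s)\,p_0(\z|\f)/(WV)$. It follows that $p_{q'}(\z)\le(WV/\theta)\,\nu_P(\z)=2^{16}VW^{13}\nu_P(\z)$. \qed

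\paragraph{Beam search.}
We use the same guesser as for greedy decoding, which completes sequences with the token $1$. Call $\s$ \emph{light} if $\chi(\s)<\theta/(bT)$. Run beam search on $q_1$. Whenever a light prefix in $\cS$ enters the beam, set the logits at that prefix and at all its extensions to $0$. This does not change the beams built so far, so the run is exactly beam search on the final model $q'$. At most $bT$ subtrees are erased, and each is called with probability less than $\theta/(bT)$. By \eqref{eq:erase}, the output $\z$ is $\eps$-good.

Let $\f$ be the shortest light prefix of $\z$, possibly $\z$ itself. It was in the beam, so all its extensions of a given length have the same score. By lexicographic tie-breaking and induction on the length, the extension by $1$'s is in the beam whenever any extension of $\f$ is, and it ranks first among them. Hence $\z=\f\oplus1\cdots1$. The parent of $\f$ is not light, so $\nu_P(\z)\ge\theta/(bT\cdot WV)$. This is the bound for beam search in Theorem~\ref{thm:char}. \qed

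\subsection{Convex loss for greedy decoding (Proof of Proposition~\ref{prop:greedy_loss})}
\label{proof:greedy_loss}

Fix $P$. Write $\nu=\nu_P$ and $\nu(\s)=\sum_{\z\succeq\s}\nu(\z)$, and let
\[
\delta_q(\s)=\out_q(\s)-q(\s)-1,\qquad x(q)=\sum_{\z\in\cY}\nu(\z)q(\z).
\]
Since $Z$, $Z'$ and $Y$ are independent, the risk of \eqref{eq:greedy_loss} is
\[
\cL_P(q)=\sum_{\s\in\cS}c_{|\s|}\nu(\s)[\delta_q(\s)]_+
+\sum_{\z\in\cY}\nu(\z)\big([-q(\z)]_+ +D_P(\z)q(\z)\big)+\tfrac12\big(x(q)-T-2\big)^2.
\]
Every term is convex in $q$.

\paragraph{Rewards and values.}
Let
\[
\Lambda=\min_{\z:\,\nu(\z)>0}\Big(D_P(\z)+\frac{\lambda}{\nu(\z)}\Big),
\]
and let $\z^\star$ attain the minimum. Some $\eps$-good output has $\nu(\z)\ge\rho$. Hence $\Lambda\le\min D_P+2\eps\le2$, and so $\nu(\z^\star)\ge\lambda/2$. For full sequences $\z$ and prefixes $\s$ of length at most $T$, define
\[
r(\z)=\nu(\z)\big(\Lambda-D_P(\z)\big),\qquad m(\s)=\max_{\z\succeq\s}\,[r(\z)]_+.
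\]
By the definition of $\Lambda$, we have $r\le\lambda$ with equality at $\z^\star$, so $m(\emptyset)=\lambda$. We also have $-\nu(\z)\le r(\z)\le2\nu(\z)$. Thus $m(\s)\le c_{|\s|}\nu(\s)$ for all $\s\in\cS$.

Put $x^\star=T+2-\Lambda\in[T,T+2]$. Expanding the square around $x^\star$ gives
\begin{equation}
\label{eq:split}
\cL_P(q)=\cK(q)+\tfrac12\big(x(q)-x^\star\big)^2+\text{constant},
\end{equation}
where
\[
\cK(q)=\sum_{\s\in\cS}\big(c_{|\s|}\nu(\s)[\delta_q(\s)]_+ +m(\s)\big)
+\sum_{\z\in\cY}\big(\nu(\z)[-q(\z)]_+-r(\z)q(\z)\big).
\]

\paragraph{Lower bound on $\cK$.}
Using $[v]_+=v+[-v]_+$, we have for $\s\in\cS$
\[
[\delta_q(\s)]_+\ge\big[\out_q(\s)-[q(\s)]_+-1\big]_+\ge\out_q(\s)-[q(\s)]_+-1+[1-\out_q(\s)]_+.
\]
For $\z\in\cY$, the bounds $-\nu(\z)\le r(\z)\le m(\z)$ give
\[
\nu(\z)[-q(\z)]_+-r(\z)q(\z)\ge-m(\z)[q(\z)]_+.
\]
We substitute both inequalities, use $c_{|\s|}\nu(\s)\ge m(\s)$, and collect the coefficient of each $[q(\s,a)]_+$:
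\[
\cK(q)\ge\sum_{\s\in\cS}\Big(m(\s)[1-\out_q(\s)]_+ +\sum_{a\in\cV}\big(m(\s)-m(\s\oplus a)\big)[q(\s,a)]_+\Big).
\]
All terms on the right are nonnegative.

Let $\widehat a$ be the greedy token at $\s$. Put $v=[q(\s,\widehat a)]_+$ and $g=m(\s)-m(\s\oplus\widehat a)\in[0,m(\s)]$. Since $\out_q(\s)\le Vv$, the summand at $\s$ is at least $g\,([1-Vv]_+ +v)\ge g/V$. We keep only the prefixes of the greedy output $\widehat\z$. The sum then telescopes:
\begin{equation}
\label{eq:K}
\cK(q)\ge\frac{\lambda-m(\widehat\z)}{V}\ge0.
\end{equation}

\paragraph{A bounded minimizer.}
For each $\s\in\cS$ with $m(\s)>0$, choose $\z_\s\succeq\s$ with $r(\z_\s)=m(\s)$, and send one unit of flow from $\s$ to $\z_\s$. These units contribute at most $\sum_{\s\in\cS}\nu(\s)=T$ to $x$. Send $J$ more units from $\emptyset$ to $\z^\star$, with $J$ chosen so that $x=x^\star$. Then $0\le J\le2(T+2)/\lambda$.

Let $q^\star(\s,a)$ be the total flow on the edge from $\s$ to $\s\oplus a$. We have $\delta_{q^\star}(\emptyset)=J$ and $\delta_{q^\star}(\s)\le0$ for the other prefixes. Moreover, $\sum_\z r(\z)q^\star(\z)=\lambda J+\sum_{\s\in\cS}m(\s)$. Hence $\cK(q^\star)=0$. By \eqref{eq:split} and \eqref{eq:K}, $q^\star$ is a global minimizer of the risk. It lies in $\cQ_B$ for $B=T+2(T+2)/\lambda$, which does not depend on $P$.

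\paragraph{Conclusion.}
Suppose that $q$ is within $1$ of the minimum after the loss is multiplied by $2V/\lambda$. Then $\cK(q)\le\lambda/(2V)$, so $m(\widehat\z)\ge\lambda/2$ by \eqref{eq:K}. Thus $r(\widehat\z)>0$, which gives $D_P(\widehat\z)<\Lambda\le\min D_P+2\eps$. The loss makes at most $2T$ calls. Before rescaling, it satisfies $|\Lhat_q|\le\poly(T,V)(1+\|q\|_\infty)^2$. Its cost is therefore $\poly(T,V,1/\lambda)$. \qed

\subsection{Convex loss for sampling (Proof of Proposition~\ref{prop:sampling_loss})}
\label{proof:sampling_loss}

In this subsection, $p_q$ is the law of softmax sampling.

\begin{lemma}
\label{lem:ce}
Let $\mu$ be a distribution on $\cY$, let $A\ge1/\eps^2$ and let $B=\log(2TV/\eps^2)$. Suppose that $q\in\cQ_B$ minimizes $A\,\EE_{Z\sim\mu}[L^\ar_q(Z)]$ over $\cQ_B$ to within $1$. Then the total variation distance between $p_q$ and $\mu$ is at most $\eps$.
\end{lemma}
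\begin{proof}
Up to an additive constant, the objective is $A\,\KL(\mu\|p_q)$. Let $\gamma=\eps^2/(2T)$, and define $\mu(\cdot|\s)$ arbitrarily when $\mu(\s)=0$. The logits $\log((1-\gamma)\mu(a|\s)+\gamma/V)$ lie in $\cQ_B$ and have divergence at most $-T\log(1-\gamma)\le\eps^2$. Hence $\KL(\mu\|p_q)\le2\eps^2$, and Pinsker's inequality applies.
\end{proof}

The risk of \eqref{eq:sampling_loss} is the convex function $A\,\EE_{Z\sim\mu}[L^\ar_q(Z)]$, where
\[
\mu(\z)\propto\nu_P(\z)\big(2-D_P(\z)\big)^\ell,
\qquad
A=\frac1{\eps^2}\sum_{\z}\nu_P(\z)\big(2-D_P(\z)\big)^\ell\ge\frac1{\eps^2}.
\]
Let $w=2-\min D_P-\eps\in(0,2]$. The $\eps$-good outputs have $\nu_P$-mass at least $\rho$, and each has weight at least $w^\ell$. An output with regret above $2\eps$ has weight at most
\[
(w-\eps)^\ell\le w^\ell e^{-\ell\eps/2}\le w^\ell\eps\rho.
\]
Such outputs therefore have $\mu$-mass at most $\eps$, and $\EE_\mu[\Delta_P]\le3\eps$. By Lemma~\ref{lem:ce}, every near-minimizer has regret at most $4\eps$.

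The loss makes $T$ calls and satisfies $|\Lhat_q|\le2^\ell\eps^{-2}T(\log V+2\|q\|_\infty)$. Since $2^\ell\le2(\eps\rho)^{-2/\eps}$, the cost is as stated. \qed

\subsection{One reference (Proof of Theorem~\ref{thm:one})}
\label{proof:one}

\begin{lemma}
\label{lem:ball}
For $\z\in\cY$ and $\delta\in(0,1]$, at most $(10e/\delta)^{\delta T}$ sequences $\u\in\{1,2\}^T$ satisfy $D^\edit(\z,\u)\le\delta$.
\end{lemma}
\begin{proof}
A shortest edit script, read from left to right and including its copy steps, has at most $2T$ steps. At most $\delta T$ of them are not copies. Each of these has one of five types: delete, insert $1$ or $2$, or replace by $1$ or $2$. Their positions and types determine $\u$. Finally, $\sum_{j\le\delta T}\binom{2T}{j}5^j\le(10e/\delta)^{\delta T}$.
\end{proof}

Let $\eta\le1/20$ be a small constant. Draw $\u$ uniformly from $\{1,2\}^T$, and let $P_\u$ flip each token of $\u$ independently with probability $\eta$. Let $Y,Y'$ be two independent draws from $P_\u$, and let $Z$ be a guess computed from $Y$.

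We have $D_{P_\u}(\u)\le\eta$. So any $(\eta/10)$-good output $\z$ satisfies $\EE[D^\edit(\z,Y')\,|\,\u]\le1.1\eta$. By Markov's inequality, $D^\edit(\z,Y')\le1.2\eta$ then has conditional probability at least $1/12$. Therefore
\[
\PP[Z\text{ is }(\eta/10)\text{-good}]\le12\,\PP[D^\edit(Z,Y')\le1.2\eta].
\]
Given $(Y,Z)$, the sequence $Y'$ is obtained from $Y$ by independent flips with probability $2\eta(1-\eta)\in[1.9\eta,2\eta]$. By Hoeffding's inequality, there are fewer than $1.5\eta T$ flips with probability at most $e^{-0.32\eta^2T}$. Each sequence with at least $1.5\eta T$ flips has probability at most $(2\eta)^{1.5\eta T}$. By Lemma~\ref{lem:ball},
\[
\PP[D^\edit(Z,Y')\le1.2\eta]\le e^{-0.32\eta^2T}+\big((23/\eta)^{1.2}(2\eta)^{1.5}\big)^{\eta T}.
\]
The expression in parentheses is $O(\eta^{0.3})$. We fix $\eta$ so that it is at most $1/2$.

The infimum over $P$ is at most the average over $\u$. Hence $\rmax_1(\eta/20)\le\rsum_1(\eta/10)\le24e^{-c'T}$ for a universal $c'>0$. Theorem~\ref{thm:char} gives both claims, with $\eps_0=\eta/20$. \qed

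\subsection{Threshold for sampling (Proof of Theorem~\ref{thm:sampling})}
\label{proof:sampling}

\paragraph{Upper bounds.}
Let $Z$ minimize the average of $D(\cdot,Y_j)$ over the $k$ references. For any metric, the sub-Gaussian maximal inequality gives
\[
\EE[\Delta_P(Z)]\le2\sqrt{\log(2V^T)/(2k)}\le2\sqrt{T\log V/k}.
\]
For $D^\ham$, $Z$ is a plurality vote at each position. The regret at one position is at most twice the $\ell_\infty$ error of the empirical token frequencies. This error is at most the $\ell_2$ error, whose mean is at most $1/\sqrt k$. Hence $\EE[\Delta_P(Z)]\le2/\sqrt k$.

In both cases the assumption on $k$ gives $\EE[\Delta_P(Z)]\le\eps/2$. By Lemma~\ref{lem:ce} with accuracy $\eps/2$, the loss $(4/\eps^2)L^\ar_q(Z)$ is $\eps$-calibrated with cost $\poly(T,V,1/\eps)$.

\paragraph{Lower bounds.}
Let $\gamma=4\eps\le1/4$, and draw $\u$ uniformly from $\{1,2\}^T$. An \emph{observation} of position $t$ is a token of $\{1,2\}$ that equals $u_t$ with probability $1/2+\gamma$. For $D^\ham$, a reference consists of one independent observation of each position. For $D^\probe$, it is a fixed encoding of a uniform position and one observation of it. In both cases, each position with $z_t\ne u_t$ adds at least $2\gamma/T$ to the regret. So a $2\eps$-good output agrees with $\u$ in at least $3T/4$ positions.

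Condition on the observed positions, and let $k_t$ be the number of observations of position $t$. In both cases the average of the $k_t$ is at most $1/(2048\eps^2)=1/(128\gamma^2)$. Let $b_t$ be the larger of the two posterior probabilities of $u_t$. The $b_t$ are independent. The divergence between the two laws of one observation is
\[
2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.
\]
Pinsker's inequality thus gives $\EE[b_t]\le(1+\gamma\sqrt{8k_t})/2$. By concavity, $\sum_t\EE[b_t]\le5T/8$.

Let $N$ be the number of positions where the guess agrees with $\u$. The $u_t$ are independent given the references, so Hoeffding's lemma gives
\[
\EE[e^{N/2}]\le\prod_{t=1}^T\big(1+\EE[b_t](e^{1/2}-1)\big)\le\exp\Big(\frac{5T}{16}+\frac{T}{32}\Big).
\]
Hence $\PP[N\ge3T/4]\le e^{-T/32}$, and $\rsum_k(2\eps)\le e^{-T/32}$. We conclude by Theorem~\ref{thm:char}(ii). \qed

\subsection{Limits on stable guessing (Proof of Theorem~\ref{thm:greedy}, lower bounds)}
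\label{proof:greedy_lower}

We use the following form of Gaussian hypercontractivity \citep{nelson1973}. Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $rI$, where $r\in[0,1]$. Then, for every bounded measurable $\phi$,
\[
\big\|\EE[\phi(\xi)\,|\,\xi']\big\|_2\le\|\phi(\xi)\|_{1+r^2}.
\]

\begin{lemma}
\label{lem:hyper}
Let $\sigma\in(0,1/2]$, and let $\xi,G_1,\dots,G_k$ be independent standard Gaussian vectors in $\RR^n$. Let $Z\in\cY$ be a randomized function of the vectors $X_j=\xi+\sigma G_j$. Let $(C_\z)_{\z\in\cY}$ be disjoint measurable sets, each of Gaussian measure at most $\kappa\le1$. Then $\PP[\xi\in C_Z]\le\kappa^{\sigma^2/(5k)}$.
\end{lemma}
\begin{proof}
Let $\bar X$ be the mean of the $X_j$, and let $\xi'=\bar X/\sqrt{1+\sigma^2/k}$. Its correlation with $\xi$ satisfies $r^2=k/(k+\sigma^2)$. The residuals $X_j-\bar X$ are independent of $(\xi,\bar X)$, so $Z$ is independent of $\xi$ given $\xi'$.

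Let $g_\z=\PP[Z=\z\,|\,\xi']$ and $a_\z=\PP[\xi\in C_\z]$. Then $\sum_\z\|g_\z\|_2^2\le1$ and $\sum_\z a_\z\le1$. Hypercontractivity and Cauchy--Schwarz give
\[
\PP[\xi\in C_Z]\le\sum_\z a_\z^{1/(1+r^2)}\|g_\z\|_2
\le\Big(\sum_\z a_\z^{2/(1+r^2)}\Big)^{1/2}\le\kappa^{\frac{1-r^2}{2(1+r^2)}}.
\]
The last exponent equals $\sigma^2/(4k+2\sigma^2)\ge\sigma^2/(5k)$.
\end{proof}

\paragraph{Hard distributions.}
Identify the tokens $1,2$ with the two signs, and set $\sigma=1/60\ge\eps$. Let $\xi$ and $G$ be independent standard Gaussian vectors in $\RR^T$. Let $\u=\mathrm{sign}(\xi)$, and let $P_\xi$ be the law of $\mathrm{sign}(\xi+\sigma G)$ given $\xi$. On average over $\xi$, a token of a reference differs from that of $\u$ with probability $\arctan(\sigma)/\pi\le\sigma/2$. By Markov's inequality, the set
\[
\Xi=\big\{\xi:\EE_{Y\sim P_\xi}[D^\ham(\u,Y)]\le\sigma\big\}
\]
has measure at least $1/2$.

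\paragraph{Metrics between edit and Hamming distance.}
Take a guesser attaining $\rho=\rmax_k(\eps)$, and let $Z$ be its output. For $\xi\in\Xi$, let $\z(\xi)$ be the lexicographically first $\eps$-good output with $\nu_{P_\xi}(\z)\ge\rho$. The sets $C_\z=\{\xi\in\Xi:\z(\xi)=\z\}$ are measurable and disjoint, and $\PP[\xi\in C_Z]\ge\rho/2$.

If $\xi\in C_\z$, the triangle inequality gives
\[
D^\edit(\z,\u)\le D_{P_\xi}(\z)+D_{P_\xi}(\u)\le2\sigma+\eps\le1/20.
\]
By Lemma~\ref{lem:ball}, the points of $C_\z$ have at most $(200e)^{T/20}\le2^{T/2}$ different sign patterns. So $C_\z$ has measure at most $2^{-T/2}$. The references are the signs of the vectors $X_j$, and Lemma~\ref{lem:hyper} gives
\[
\rmax_k(\eps)\le2\cdot2^{-\sigma^2T/(10k)}.
\]

\paragraph{The probe metric.}
Now let a reference be a fixed encoding of a uniform position $i$ and of $\mathrm{sign}(\xi_i+\sigma G_i)$. The expected error of any output equals its expected Hamming error under $P_\xi$. We can therefore define the sets $C_\z$ as above, for a guesser that is optimal for $D^\probe$. Again $\PP[\xi\in C_Z]\ge\rho/2$, and each $C_\z$ has at most $2^{T/2}$ sign patterns.

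Condition on the $k$ observed positions, which are independent of $\xi$. Let $I$ be the set of positions observed more than $8k/T$ times, so that $|I|\le T/8$. Condition also on $\xi_I$. In the remaining coordinates, the sections of the sets $C_\z$ are disjoint and have measure at most $2^{T/2-7T/8}=2^{-3T/8}$. The references can be simulated from $k'=\lceil8k/T\rceil$ noisy copies of these coordinates. We apply Lemma~\ref{lem:hyper} and average over the conditioning:
\[
\rmax_k(\eps)\le2\cdot2^{-3\sigma^2T/(40k')},\qquad\text{where}\qquad\frac T{k'}\ge\frac19\min\Big\{T,\frac{T^2}k\Big\}.
\]
In both cases, Theorem~\ref{thm:char}(i) gives the stated lower bound on the cost. \qed

\subsection{Stable guessing with Gumbel noise (Proof of Theorem~\ref{thm:greedy}, upper bounds)}
\label{proof:greedy_upper}

Let $\beta=12\,T\log V/\eps$, so that $1/\beta\le\eps/8$. Set $K=\beta^2/(8kT)$ for $D^\ham$, and $K=\beta^2/(8k)$ for a general metric. We prove that, for $k\ge1$,
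\begin{equation}
\label{eq:stable}
1/\rmax_k(\eps)\le\poly(T,V,1/\eps)\,e^{16K}.
\end{equation}
Let $n=\lceil2\beta^2T\log V\rceil\ge\beta^2$. We may assume that $k\le n$, because extra references can be discarded and $k=n$ already gives $K\le1/8$.

We identify a tuple of references with its empirical distribution. For any distribution $Q$ on $\cY$, let $\mu_Q(\z)\propto\exp(-\beta D_Q(\z))$. Fix $P$, and let $S\in\cY^k$ be the random tuple of references.

\paragraph{Divergence between the Gibbs distributions.}
We have
\[
\KL(\mu_P\|\mu_S)=\beta\,\EE_{Z\sim\mu_P}[D_S(Z)-D_P(Z)]+\log\EE_{Z\sim\mu_P}\big[e^{-\beta(D_S(Z)-D_P(Z))}\big].
\]
The first term has mean zero over $S$. By Jensen's inequality and Hoeffding's lemma, the second has mean at most $\beta^2/(8k)$. For $D^\ham$, both distributions are products over positions. The same argument then applies to each position, with $\beta/T$ in place of $\beta$, and the $T$ divergences add up. In both cases $\EE_S[\KL(\mu_P\|\mu_S)]\le K$.

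\paragraph{Overlap on good outputs.}
With probability at least $1/2$, we have $\KL(\mu_P\|\mu_S)\le2K$. Fix such an $S$. Under $\mu_P$, the negative part of $\log(\mu_P/\mu_S)$ has mean at most $\EE_{\mu_P}[\mu_S/\mu_P]=1$. So its positive part has mean at most $2K+1$. By Markov's inequality, $\mu_S\ge e^{-8K-4}\mu_P$ on a set of $\mu_P$-mass at least $3/4$. Moreover, $\mu_P(\Delta_P>\eps/2)\le V^Te^{-\beta\eps/2}\le1/4$. Hence
\begin{equation}
\label{eq:overlap}
\mu_P\big(\{\z:\Delta_P(\z)\le\eps/2\text{ and }\mu_S(\z)\ge e^{-8K-4}\mu_P(\z)\}\big)\ge1/2.
\end{equation}

\paragraph{A finite substitute for $P$.}
Since $2V^Te^{-2n/\beta^2}<1$, Hoeffding's inequality and a union bound give a tuple $S'\in\cY^n$ with $\|D_{S'}-D_P\|_\infty\le1/\beta$. We fix one such tuple and call it $S'_P$. It satisfies $\mu_{S'_P}\ge e^{-2}\mu_P$ and $\|\Delta_{S'_P}-\Delta_P\|_\infty\le\eps/4$.

Let $\alpha=e^{-8K-4}/2$. Call a pair $(S',S)\in\cY^n\times\cY^k$ \emph{close} if
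\[
\sum_{\z:\,\Delta_{S'}(\z)\le3\eps/4}\min\{\mu_{S'}(\z),\mu_S(\z)\}\ge\alpha.
\]
This definition does not refer to $P$. By \eqref{eq:overlap}, the pair $(S'_P,S)$ is close with probability at least $1/2$ over $S$.

\paragraph{Gumbel coupling.}
A \emph{seed} is a family $E=(E_\z)_{\z\in\cY}$ of independent standard exponential variables. For a positive distribution $\mu$, let $\z_E(\mu)$ maximize $\log\mu(\z)-\log E_\z$, with ties broken lexicographically. Up to ties, which have probability zero, two distributions $\mu$ and $\mu'$ both select $\z$ exactly when
\[
E_\y>E_\z\max\Big\{\frac{\mu(\y)}{\mu(\z)},\frac{\mu'(\y)}{\mu'(\z)}\Big\}\quad\text{for all }\y\ne\z.
\]
Integrating over $E_\z$ shows that this event has probability
\[
\Big(\sum_{\y\in\cY}\max\Big\{\frac{\mu(\y)}{\mu(\z)},\frac{\mu'(\y)}{\mu'(\z)}\Big\}\Big)^{-1}
\ge\Big(\frac1{\mu(\z)}+\frac1{\mu'(\z)}\Big)^{-1}\ge\frac12\min\{\mu(\z),\mu'(\z)\}.
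\]
Say that a seed \emph{serves} $(S',S)$ if $\z_E(\mu_{S'})=\z_E(\mu_S)$ and this output has $\Delta_{S'}\le3\eps/4$. A random seed serves each close pair with probability at least $\alpha/2$.

\paragraph{Fixing the seeds.}
Draw $M=\lceil(2/\alpha)(1+(n+k)T\log V)\rceil$ independent seeds. The probability that some close pair is served by none of them is at most $V^{T(n+k)}e^{-\alpha M/2}<1$. We can therefore fix $M$ seeds, not depending on $P$, that together serve all close pairs. Our guesser picks one of these seeds uniformly and returns $\z_E(\mu_S)$.

For each $P$, one of the $M$ seeds serves $(S'_P,S)$ with probability at least $1/(2M)$ over $S$. For that seed, the output $\z_E(\mu_{S'_P})$ does not depend on $S$. It is $\eps$-good for $P$, and the guesser returns it with probability at least $1/(2M^2)$. This proves \eqref{eq:stable}.

\paragraph{Conclusion.}
Given $k\ge1$ references, apply the upper bound of Theorem~\ref{thm:char}(i) with accuracy $\eps/2$ and a guesser that uses $k_0=\lfloor(k-1)/2\rfloor$ references. The bound $\rmax_{k_0}\ge V^{-T}$ always holds, and it covers the cases $k\le2$. For $k\ge3$ we have $k_0\ge k/4$, so \eqref{eq:stable} applies as well. For fixed $V$ and $\eps$, the exponent is $O(T/k)$ for $D^\ham$ and $O(\min\{T,T^2/k\})$ for a general metric. \qed

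\end{document}
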